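\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\PA}[1]{\mathrm{PA}(#1)}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\cost}{\mathrm{cost}}

\title{Sharp Approximation Limits for\\ $G$-Causal Normalizing Flows}
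\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the $G$-causal normalizing flows of Visentin and Cheridito approximate structural causal models when their width is unrestricted. If the leak parameter $\alpha$ of the activation function is fixed, their universal approximation theorem fails for every distribution that satisfies its hypotheses. With $L$ layers per vertex, universality holds if and only if $L/\alpha\to\infty$, and it then needs no regularity assumption. On every transitively closed DAG, the worst-case error in the $G$-causal Wasserstein distance is of exact order $\alpha^{1-2^{-L}}/L$, uniformly in $\alpha$ and $L$. On every other DAG it is at least of order $1/\log(2L/\alpha)$. This order is attained by the chain on three vertices, while for one DAG on four vertices the worst-case error does not tend to zero at all.
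\end{abstract}

\section{Introduction}

A generative model that augments data for a causal optimization problem should reproduce the causal mechanisms of the data. The $G$-causal Wasserstein distance $W_G$ \citep{CE} measures how well it does so. \citet{VC} use $W_G$ to control the values of such problems, and they propose $G$-causal normalizing flows as the matching generative model. In these flows each variable is obtained by passing uniform noise through a shallow network with positive weights, which are computed from the parent variables. The activation function has slope $1$ on $[-1,1]$ and slope $\alpha/2$ elsewhere. The leak $\alpha\in(0,1)$ is there to make the network invertible. Theorem 4.4 of that paper asserts that these flows approximate, in $W_G$, every compactly supported model with $C^1$ conditional cdfs.

We show that the leak creates an approximation error that no width removes, and we compute its order. There are two natural remedies: decreasing $\alpha$, and composing $L$ layers at each vertex. In dimension one, and on all transitively closed DAGs, the worst-case errors for $L=1,2,3,\dots$ have orders
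$$\alpha^{1/2},\quad \alpha^{3/4},\quad \alpha^{7/8},\quad\dots,\qquad\text{and in general}\qquad \alpha^{1-2^{-L}}/L .$$
On all other DAGs the decay is at best logarithmic, because some vertex has to relay information that its child cannot observe directly.

Flows built from positive-weight networks are universal when the activation is a sigmoid \citep{Huang}. For monotone networks, the obstruction caused by convex activations and the role of saturation are discussed by \citet{MR} and \citet{Sartor}; the activation studied here is neither convex nor saturating. Bi-Lipschitz bounds are known to limit the expressivity of flows \citep{Cornish,Verine}, and our qualitative negative result is an argument of that kind. The depth lower bounds of \citet{Koehler} restrict the number of parameters per layer, which we do not. The work closest to our rate is that of \citet{LLS} and \citet{CLLS}, who measure the complexity of an increasing map $g$, for continuous-time ReLU flows, by the total variation of $\log g'$. That quantity accounts for our factor $1/L$, but not for the exponent $1-2^{-L}$. The exponent comes from the way in which $g'$ can be split into $L$ factors of bounded variation.

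\textbf{Contributions.} The paper establishes four results.
\begin{itemize}
\item As long as $L/\alpha$ is bounded, no target covered by \citet[Theorem 4.4]{VC} is even a weak limit of flows (Theorem \ref{thm:failure}).
\item The one-dimensional worst-case error is $\alpha^{1-2^{-L}}/L$ up to absolute constants, for all $L\ge1$ and $\alpha\in(0,1)$ (Theorem \ref{thm:rate}).
\item If $L/\alpha\to\infty$, flows approximate every structural causal model with finite first moments, on every DAG (Theorem \ref{thm:uap}).
\item The worst-case error is polynomial in $\alpha/L$ exactly when the DAG is transitively closed (Theorem \ref{thm:graph}). On some DAGs it is bounded below by a constant (Example \ref{ex:collider}).
\end{itemize}

\section{Background}

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean, $[s]=\{1,\dots,s\}$, $|I|$ is the length of an interval $I$, and $\Uc(I)$ is the uniform law on $I$. For a law $\lambda$ on $\Rb$ we write $q_\lambda$ for its quantile function, so that $W_1(\lambda,\lambda')=\|q_\lambda-q_{\lambda'}\|_{L^1([0,1])}$. Given $L\ge 1$ and $\alpha\in(0,1)$, we set throughout
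$$K:=\frac2\alpha-1,\qquad B:=LK,\qquad \gamma:=1-2^{-L}.$$
Then $1<L/\alpha\le B\le 2L/\alpha$, and $B^{-\gamma}$ is within a factor $2$ of $\alpha^{\gamma}/L$.

\subsection{$G$-causal Wasserstein distance}

Let $G$ be a DAG on $[d]$ whose edges $j\to k$ satisfy $j<k$, and let $\PA{k}$ be the set of parents of $k$. We call $G$ \emph{transitively closed} if $\PA{k}\subseteq\PA{i}$ whenever $k\in\PA{i}$. The set $\Pc_G$ consists of the laws of the form $\mu(dx)=\prod_k\mu(dx_k\mid x_{\PA{k}})$, and $\Pc_{G,1}$ of those that also have finite first moments. The following description of bicausality is equivalent to the original one by \citet[Corollary 3.5]{CE}.

\begin{definition}[$G$-causal Wasserstein distance]\label{def:WG}
A coupling $\pi$ of $\mu,\nu\in\Pc_{G,1}(\Rb^d)$ is $G$-bicausal if $\pi=\prod_k\pi(dx_k,dy_k\mid x_{\PA{k}},y_{\PA{k}})$ and, almost surely, the $k$-th factor is a coupling of $\mu(dx_k\mid x_{\PA{k}})$ and $\nu(dy_k\mid y_{\PA{k}})$. The distance $W_G(\mu,\nu)$ is the infimum of $\Eb\|X-Y\|$ over all $(X,Y)$ with such a law.
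\end{definition}

For such a pair put $\Fc_k:=\sigma(X_1,Y_1,\dots,X_k,Y_k)$. Given $\Fc_{k-1}$, the variables $X_k$ and $Y_k$ have laws $\mu(\cdot\mid X_{\PA{k}})$ and $\nu(\cdot\mid Y_{\PA{k}})$. Driving two structural causal models on $G$ with the same independent noises always gives a $G$-bicausal coupling.

\subsection{$G$-causal normalizing flows}

The networks of \citet{VC} are
\begin{equation}\label{eq:mlp}
g(x;\theta)=\sum_{i=1}^n w_i^{(2)}\rho\big(w_i^{(1)}x+b_i^{(1)}\big)+b^{(2)},
\end{equation}
where $\theta$ ranges over the open convex set $\Theta(n)$ of parameters with all $w_i^{(1)},w_i^{(2)}>0$. The activation is $\rho(x)=\frac12\mathrm{LeakyReLU}_{\alpha-1}(1+x)-\frac12\mathrm{LeakyReLU}_{\alpha-1}(1-x)$. In other words, $\rho$ is continuous, $\rho(0)=0$, and
\begin{equation}\label{eq:rho}
\rho'=\tfrac\alpha2\big(1+K\1_{(-1,1)}\big)\qquad\text{on }\Rb\setminus\{-1,1\}.
\end{equation}
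Let $\Gc_{L,\alpha}$ be the set of compositions of $L$ such networks, of any widths, and let $\Mc_{L,\alpha}:=\{g_\#\Uc([0,1]):g\in\Gc_{L,\alpha}\}$.

\begin{definition}[Flows of depth $L$]
The class $\NF_G(L,\alpha)$ consists of the laws of the random vectors $Y$ given by
$$Y_k=g\big(\cdot\,;\theta_{k,L}(Y_{\PA{k}})\big)\circ\dots\circ g\big(\cdot\,;\theta_{k,1}(Y_{\PA{k}})\big)(U_k),\qquad k\in[d].$$
Here $U\sim\Uc([0,1]^d)$ and the width $n$ is arbitrary. The hypernetworks $\theta_{k,l}$ are MLPs of any size, with a continuous non-polynomial activation, that map the (compact) range of $Y_{\PA{k}}$ into $\Theta(n)$.
\end{definition}

The architecture of \citet{VC} is the case $L=1$. Our lower bounds only use that each mechanism $\nu(\cdot\mid y_{\PA{k}})$ belongs to $\Mc_{L,\alpha}$, so they also hold for arbitrary measurable hypernetworks.

\begin{definition}[Worst-case error]
We set
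$$\Ec_G(L,\alpha):=\sup_{\mu\in\Pc_G([0,1]^d)}\ \inf_{\nu\in\NF_G(L,\alpha)}W_G(\mu,\nu),\qquad
\Ec(L,\alpha):=\sup_{\mu\in\Pc([0,1])}\ \inf_{\nu\in\Mc_{L,\alpha}}W_1(\mu,\nu).$$
\end{definition}

\section{Leak, depth and universal approximation}

We begin with an exact description of the maps that a flow can represent.

\begin{definition}[Profile]
A profile on an interval is a step function $\sigma\ge1$ with finitely many pieces. If its successive values are $s_1,\dots,s_p$, its cost is $\cost(\sigma):=\sum_{t=1}^p(s_t-s_{t-1})_+$, where $s_0:=1$.
\end{definition}

Values at breakpoints are ignored. A profile satisfies $\sigma\le1+\cost(\sigma)$, and its total variation is at most $2\,\cost(\sigma)$. The cost is invariant under increasing homeomorphisms of the domain.

\begin{lemma}[Slopes of a flow]\label{lem:slopes}
A function $g:[0,1]\to\Rb$ is the restriction of an element of $\Gc_{L,\alpha}$ if and only if it is continuous and piecewise linear with $g'=c\,\sigma_1\cdots\sigma_L$, for a constant $c>0$ and profiles $\sigma_i$ of cost at most $K$.
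\end{lemma}

\begin{proof}
By \eqref{eq:rho}, the derivative of \eqref{eq:mlp} is $\frac{\alpha S}{2}(1+\sum_i\kappa_i\1_{I_i})$, where $S=\sum_iw_i^{(1)}w_i^{(2)}$, $\kappa_i=Kw_i^{(1)}w_i^{(2)}/S$ and $I_i=\{x:|w_i^{(1)}x+b_i^{(1)}|<1\}$. Since $\sum_i\kappa_i=K$, the second factor has cost at most $K$ on every interval. The chain rule now gives necessity.

Conversely, every choice of $S>0$, of bounded open intervals $I_i$ and of numbers $\kappa_i>0$ with sum $K$ comes from some $\theta$. Decomposing the superlevel sets of a profile $\sigma$ on a compact interval $J$ into their components gives $\sigma=1+\sum_i\kappa_i\1_{I_i}$ with $\sum_i\kappa_i=\cost(\sigma)$. If $\cost(\sigma)<K$, assign the remainder to an interval disjoint from $J$. Hence any positive multiple of a profile of cost at most $K$ is the derivative of one network on $J$. Now build the layers in order: if $\varphi$ is the composition of the first $i-1$ layers, give layer $i$ the derivative $\sigma_i\circ\varphi^{-1}$ on $\varphi([0,1])$. The last layer absorbs $c$ and the additive constant.
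\end{proof}

Thus each $\nu\in\Mc_{L,\alpha}$ is supported on a compact interval $J$, on which it has a density $f=1/(c\,\sigma_1\cdots\sigma_L)$ with profiles on $J$ of cost at most $K$. In particular,
\begin{equation}\label{eq:density}
\frac{\max_J f}{\min_J f}\le(1+K)^L\le e^B,\qquad\text{and $\log f$ has total variation at most $2B$ on $J$.}
\end{equation}
Neither bound involves the width or the size of the weights. This has the following consequence.

\begin{theorem}[Failure of universal approximation]\label{thm:failure}
Let $\mu\in\Pc_G(\Rb^d)$ be compactly supported, and suppose that the cdf $F$ of its first coordinate is differentiable on $\Rb$. Let $\Lambda<\infty$. Then $\mu$ is not in the weak closure of $\bigcup_{L/\alpha\le\Lambda}\NF_G(L,\alpha)$. In particular, $W_G(\mu,\cdot)$ and $\mathcal{D}_{KL}(\mu\mid\cdot)$ are bounded away from zero on this set.
\end{theorem}

\begin{proof}
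Suppose that flows $\nu_n$ in this set converge weakly to $\mu$. Let $g_n$ and $q$ be the quantile functions of the first marginals of $\nu_n$ and $\mu$. Then $g_n\to q$ at all continuity points of $q$ in $(0,1)$. Vertex $1$ has no parents, so by \eqref{eq:density} any two difference quotients of $g_n$ are within a factor $e^{2\Lambda}$ of each other. Convergence at two points therefore bounds the Lipschitz constants of all $g_n$ by some $A>0$, and the monotone function $q$ is $A$-Lipschitz on $(0,1)$. With $x_0:=q(0+)$ we have $F=0$ on $(-\infty,x_0)$ and $F(x_0+Au)\ge F(q(u))\ge u$ for $u\in(0,1)$. So $F$ is not differentiable at $x_0$, a contradiction. Finally, convergence in $W_G$ or in relative entropy implies weak convergence.
\end{proof}

\begin{remark}
Every target in \citet[Theorem 4.4]{VC} satisfies the hypotheses of Theorem \ref{thm:failure}. In that paper $\alpha$ is not among the parameters $\theta$, and the proof never varies it. The gap is in Lemma A.4 there, which determines the outer weights from a linear system without checking that they are positive. Theorem \ref{thm:uap} below shows that the conclusion becomes true if $\alpha$ may depend on the desired accuracy.
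\end{remark}

Our main result gives the size of the error.

\begin{theorem}[Sharp rate]\label{thm:rate}
For all $L\ge1$ and $\alpha\in(0,1)$,
$$2^{-22}\,B^{-\gamma}\ \le\ \Ec(L,\alpha)\ \le\ 8\cdot10^4\,B^{-\gamma}.$$
Hence $\Ec(L,\alpha)$ equals $\alpha^{1-2^{-L}}/L$ up to absolute constants.
\end{theorem}

\begin{proof}
The two bounds are proved in Appendix \ref{proof:rate}.
\end{proof}

We have not optimized the constants. To see where the exponent comes from, consider approximation to accuracy $1/m$. For any $\ell\in[2,m]$, the slope may have to drop by a factor $\ell$ at about $m/\ell$ places. With a total cost of about $Rm$, only profiles of height at most about $R\ell$ can contribute substantially to these drops. Since profiles cannot go below $1$, the product of their heights must be at least about $\ell$. So the heights can grow no faster than $R,R^2,R^4,\dots$, and $L$ layers reach only $m\approx R^{2^L-1}$. Together with $Rm\approx B$, this gives $m\approx B^\gamma$. Similar doubly exponential sequences govern the regret of batched bandits \citep{Perchet}.

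\begin{remark}
For worst-case accuracy $\varepsilon$, the largest admissible leak has order $\varepsilon^2$ with one layer, $\varepsilon^{4/3}$ with two and $\varepsilon^{8/7}$ with three. Once $L\ge\log_2\log_2(2/\alpha)$, the error has order $\alpha/L$. The lower bounds of this paper apply to every piecewise linear activation with finitely many slopes, all positive, if $K$ is replaced by any number greater than $1$ that bounds $\cost(\rho'/\min\rho')$. Indeed, they use only the necessity part of Lemma \ref{lem:slopes}, and this remains true because the cost is convex.
\end{remark}

The upper bound yields a converse to Theorem \ref{thm:failure}. It requires no density, no smoothness and no compact support.

\begin{theorem}[Universal approximation]\label{thm:uap}
Let $L_n/\alpha_n\to\infty$. For every DAG $G$ and every $\mu\in\Pc_{G,1}(\Rb^d)$ there are $\nu_n\in\NF_G(L_n,\alpha_n)$ with $W_G(\mu,\nu_n)\to0$.
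\end{theorem}

\begin{proof}
The proof is in Appendix \ref{proof:uap}.
\end{proof}

\section{The role of the causal graph}

Theorem \ref{thm:uap} holds for all DAGs, but the worst-case speed of convergence depends on the graph.

\begin{theorem}[Polynomial or logarithmic error]\label{thm:graph}
Let $G$ be a DAG on $d$ vertices. There are absolute constants $c,C>0$ such that the following hold for all $L\ge1$ and $\alpha\in(0,1)$.
\begin{enumerate}[i)]
\item If $G$ is transitively closed, then $\sqrt d\,\Ec(L,\alpha)\le\Ec_G(L,\alpha)\le d\,\Ec(L,\alpha)$. The lower bound remains true if only product targets with $C^\infty$ densities are allowed.
\item If $G$ is not transitively closed, then $\Ec_G(L,\alpha)\ge c\min\{1/d,\ 1/\log(2dL/\alpha)\}$.
\item If $G$ is the chain $1\to2\to3$, then $\Ec_G(L,\alpha)\le C/\log(2L/\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{proof:graph}.
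\end{proof}

Part (i) covers the adapted Wasserstein distance, for which $G$ has all edges $j\to k$ with $j<k$. It also covers the bipartite factor models of \citet[Section 5.2]{VC}. On these graphs a vertex can invert the flow at its parents and recover their target values exactly, so errors do not propagate. If $j\to k\to i$ and the edge $j\to i$ is missing, then $Y_k$ must itself encode the mechanism that vertex $i$ should apply, and \eqref{eq:density} limits what it can encode.

Part (iii) shows that the order in (ii) cannot be improved for all such graphs at once. Particular graphs can be worse still. The next example is modeled on the index problem of one-way communication complexity \citep{KNR}.

\begin{example}\label{ex:collider}
Let $G$ be the DAG $1\to2\to4\leftarrow3$. We claim that $\Ec_G(L,\alpha)\ge1/13$ for all $L$ and $\alpha$.

Let $b\in\{0,1\}^M$, $T\in[M]$ and $\xi\in\{0,1\}$ be independent and uniform. Let $X_1,X_2,X_3\in[0,1]$ be injective functions of $b$, $(b,\xi)$ and $T$ respectively, with $X_2\le1/8$ if $\xi=0$ and $X_2\ge7/8$ if $\xi=1$. Put $X_4:=b_T$. Take any $G$-bicausal coupling of $X$ with a flow $Y$, and let $\delta:=\Eb\|X-Y\|$.

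Since vertex $3$ has no parents, $(X_3,Y_3)$ is independent of $\Fc_2$. So if $\bar Y_4$ is the projection of $Y_4$ onto $[0,1]$, then $\Eb[\bar Y_4\mid\Fc_2,T]=p_T(Y_2)$ for some functions $p_t:\Rb\to[0,1]$. Jensen's inequality gives
$$\delta\ge\Eb\,\Delta(b,Y_2),\qquad\text{where }\Delta(b,y):=\frac1M\sum_{t=1}^M|b_t-p_t(y)|.$$
For fixed $y$ the summands are independent, lie in $[0,1]$ and have mean $1/2$. Hence $\Pb(\Delta(b,y)\le1/4)\le e^{-M/8}$ by Hoeffding's inequality. Lemma \ref{lem:information}, with $j=1$ and $A=\{2\}$, gives $\Pb(\Delta(b,Y_2)\le1/4)\le9\delta+6e^{B-M/8}$. Therefore $4\delta\ge1-9\delta-6e^{B-M/8}$, and the claim follows as $M\to\infty$.
\end{example}

\begin{remark}
The targets in Theorem \ref{thm:graph}(ii) and Example \ref{ex:collider} depend on $(L,\alpha)$, and their mechanisms vary rapidly with the parents. They do not exclude faster rates under a uniform Lipschitz condition on the mechanisms. We do not determine the exact order of $\Ec_G$ for every DAG that is not transitively closed.
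\end{remark}

\appendix

\section{Auxiliary results}

\begin{lemma}[Balancing]\label{lem:balance}
Let $\tau_1,\dots,\tau_L$ be profiles on $[0,1]$, bounded by $H$, with $\sum_i\cost(\tau_i)\le V$ for some $V>0$. Then there are $L$ profiles with the same product, each of cost at most $2V/L+LH$.
\end{lemma}

\begin{proof}
Let the weight of a breakpoint be the sum of the upward jumps of all $\tau_i$ there. Scan from left to right, and cut at a breakpoint whenever the weight accumulated since the previous cut, including the current breakpoint, exceeds $V/L$. There are fewer than $L$ cuts. So we get at most $L$ blocks, each with interior weight at most $V/L$.

On each block, the new profiles will be a permutation of the $\tau_i$. The load of a new profile is the sum of its upward jumps in the interiors of the blocks treated so far. On the next block, match the new profiles, in decreasing order of load, with the $\tau_i$, in increasing order of upward variation inside that block. For any two profiles, the difference of the old loads and the difference of the increments then have opposite signs. By induction, loads never differ by more than $V/L$. Their final average is at most $V/L$, so each is at most $2V/L$. The jumps at the starts of the blocks add at most $LH$.
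\end{proof}

\begin{lemma}[Realization by hypernetworks]\label{lem:realize}
Let $Z$ take values in a compact set $\Zc\subseteq\Rb^p$, let $U\sim\Uc([0,1])$ be independent of $Z$, and let $(\lambda_z)_{z\in\Zc}$ be a Markov kernel into a compact interval $I$. For every $\eta>0$ there are hypernetworks $\theta_1,\dots,\theta_L$ such that $g_z:=g(\cdot\,;\theta_L(z))\circ\dots\circ g(\cdot\,;\theta_1(z))$ satisfies
$$\Eb|q_{\lambda_Z}(U)-g_Z(U)|\le|I|\,\Ec(L,\alpha)+\eta .$$
\end{lemma}

\begin{proof}
The class $\Gc_{L,\alpha}$ is invariant under increasing affine maps of the output, so we may take $I=[0,1]$. Since $(\Pc([0,1]),W_1)$ is compact, there is a finite subset of $\Gc_{L,\alpha}$ that comes within $L^1$-distance $\Ec(L,\alpha)+\eta/2$ of every $q_\lambda$. By splitting neurons we may assume that all its layers have the same width $n$. Selecting a nearest element for each $\lambda_z$ gives a measurable map $\theta:\Zc\to\Theta(n)^L$ with finite range. The convex hull $C$ of this range is a compact subset of $\Theta(n)^L$.

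Approximate the level sets of $\theta$ from inside by compact sets, with respect to the law of $Z$, and interpolate with a partition of unity. This gives a continuous $\tilde\theta:\Zc\to C$ with $\Pb(\tilde\theta(Z)\ne\theta(Z))$ as small as we like. MLPs with a continuous non-polynomial activation approximate continuous functions uniformly on compact sets \citep[Theorem 1]{Leshno}, and we apply this to $\tilde\theta$. As a function of the input in $[0,1]$ and of the parameters in a compact neighborhood of $C$ within $\Theta(n)^L$, the composition of the $L$ layers is bounded and uniformly continuous. So the two replacements can be made to add at most $\eta/2$ to the error.
\end{proof}

For the next lemma, call a law in $\Mc_{L,\alpha}$ \emph{spread} if its support has length at least $1/2$. By \eqref{eq:density} its density is then at most $D:=2e^B$. Call a vertex $l$ \emph{split} under $\mu$ if $\mu(\cdot\mid x_{\PA{l}})$ almost surely gives mass $1/2$ to each of $[0,1/8]$ and $[7/8,1]$.

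\begin{lemma}[Limited information]\label{lem:information}
Let $(X,Y)$ be a $G$-bicausal coupling of $\mu\in\Pc_G([0,1]^d)$ and $\nu\in\NF_G(L,\alpha)$, and put $\delta:=\Eb\|X-Y\|$. Let $\Omega_l$ be the event that $\nu(\cdot\mid Y_{\PA{l}})$ is spread and $Y_l\in[-1,2]$.
\begin{enumerate}[i)]
\item If $l$ is split, then $\Pb(\Omega_l^c)\le9\delta$.
\item Let $A\subseteq[d]$ and $j\notin A$, and suppose that $\mu(\cdot\mid x_{\PA{j}})$ does not depend on $x_{\PA{j}}$. Then, for every Borel set $H\subseteq\Rb\times\Rb^{|A|}$,
$$\Pb\Big(\{(X_j,Y_A)\in H\}\cap\bigcap_{l\in A}\Omega_l\Big)\le(3D)^{|A|}\sup_z\Pb\big((X_j,z)\in H\big).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The distances from an interval of length less than $1/2$ to $[0,1/8]$ and to $[7/8,1]$ add up to at least $1/4$. So $\Eb[|X_l-Y_l|\mid\Fc_{l-1}]\ge1/8$ whenever $\nu(\cdot\mid Y_{\PA{l}})$ is not spread, and this has probability at most $8\delta$. Moreover, $Y_l\notin[-1,2]$ implies $|X_l-Y_l|\ge1$, which has probability at most $\delta$.

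(ii) Integrate out the vertices of $A\cup\{j\}$ in decreasing order. Given $\Fc_{l-1}$, the law of $Y_l$ restricted to $\Omega_l$ is at most $D$ times Lebesgue measure on $[-1,2]$. Given $\Fc_{j-1}$, the variable $X_j$ has its unconditional law. The left-hand side is therefore at most $D^{|A|}\int_{[-1,2]^{|A|}}\Pb((X_j,z)\in H)\,dz$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:rate}}\label{proof:rate}

\begin{proof}[Proof of the lower bound]
The target has atoms at $L+1$ scales. We show that a flow of depth $L$ misses one of these scales near a typical point.

\textbf{The target.} Put $R:=B^{2^{-L}}$. For $j=0,\dots,L$, define
$$w_j:=2^{-j-2},\qquad t_j:=\frac{R^{2^j}}8,\qquad N_j:=\Big\lceil\frac{16B}{w_jt_j}\Big\rceil,\qquad P_j:=\prod_{i=0}^{j-1}t_i=8^{-j}R^{2^j-1}.$$
Since $16B/(w_jt_j)=2^{j+9}BR^{-2^j}\ge1$, we have $N_j\le2^{j+10}BR^{-2^j}$. Hence
\begin{equation}\label{eq:scales}
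N_jP_j/w_j^2\le2^{14}B/R=2^{14}B^\gamma .
\end{equation}
Divide $[0,1]$ into $N_j$ equal intervals, called the cells of level $j$, and write $z_C$ for the midpoint of a cell $C$. Let $\mu$ place mass $w_j/N_j$ at the midpoint of each cell of level $j$, for every $j$, and divide the remaining mass equally between $0$ and $1$. Each endpoint receives mass at least $1/4$.

Let $\nu\in\Mc_{L,\alpha}$ have support $J$ and density $f=1/(c\,\sigma_1\cdots\sigma_L)$ on $J$, and put $\delta:=W_1(\mu,\nu)>0$. We may assume $\delta\le1/32$. Because of the atoms at the endpoints, $[0,1]\setminus J$ has measure at most $\mathrm{dist}(0,J)+\mathrm{dist}(1,J)\le4\delta\le1/8$.

\textbf{A typical point.} Fix an optimal coupling of $\mu$ and $\nu$. Let $\nu_C$ be the conditional law of its second coordinate given that the first equals $z_C$, and put $\delta_C:=\int|y-z_C|\,\nu_C(dy)$. Then $\nu\ge(w_j/N_j)\nu_C$ for each cell $C$ of level $j$. Let $v_C$ be the sum of the absolute jumps of $\sigma_1,\dots,\sigma_L$ in the interior of $C\cap J$. On each level the numbers $v_C$ add up to at most $2B$.

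Let $C_j(x)$ be the cell of level $j$ containing $x$. For $x\sim\Uc([0,1])$ we have
$$\Eb f(x)\le1,\qquad\Eb\sum_jw_j\delta_{C_j(x)}\le\delta,\qquad\Eb\sum_jw_jN_jv_{C_j(x)}\le2B .$$
Apply Markov's inequality to each of these, with failure probability $1/4$. Since $3/4+1/8<1$, there is a point $x\in J\cap[0,1]$, neither a breakpoint nor an endpoint of a cell, such that for all $j$
\begin{equation}\label{eq:typical}
f(x)\le4,\qquad\delta_{C_j(x)}\le\frac{4\delta}{w_j},\qquad v_{C_j(x)}\le\frac{8B}{w_jN_j}\le\frac{t_j}2 .
\end{equation}

\textbf{A missed scale.} Relabel the profiles so that $\sigma_1(x)\le\dots\le\sigma_L(x)$. Let $j$ be the smallest index in $\{0,\dots,L-1\}$ with $\sigma_{j+1}(x)>t_j$, and let $j:=L$ if there is none. Put $C:=C_j(x)$. By minimality,
$$1\le\sigma_1(x)\cdots\sigma_j(x)\le P_j .$$
For $i>j$ we have $\sigma_i(x)>t_j$. So by \eqref{eq:typical}, for almost every $y\in C\cap J$,
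$$\prod_{i>j}\frac{\sigma_i(y)}{\sigma_i(x)}\ge\prod_{i>j}\Big(1-\frac{|\sigma_i(y)-\sigma_i(x)|}{t_j}\Big)\ge1-\frac{v_C}{t_j}\ge\frac12 .$$
As $\sigma_i(y)\ge1$ for $i\le j$, it follows that $f(y)/f(x)=\prod_i\sigma_i(x)/\sigma_i(y)\le2P_j$. Thus $f\le8P_j$ almost everywhere on $C$.

Put $r:=8\delta/w_j$. If $r>1/(2N_j)$, then $\delta>w_j/(16N_j)\ge w_j^2/(256N_jP_j)$. Otherwise $I:=[z_C-r,z_C+r]$ is contained in $C$. By \eqref{eq:typical} and Markov's inequality, $\nu_C(I)\ge1/2$, and therefore
$$\frac{w_j}{2N_j}\le\nu(I)\le16rP_j=\frac{128\,\delta P_j}{w_j}.$$
In both cases $\delta\ge w_j^2/(256N_jP_j)$, which is at least $2^{-22}B^{-\gamma}$ by \eqref{eq:scales}.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $q$ be the quantile function of a law on $[0,1]$, and put $m:=(B/10^4)^\gamma$. It suffices to find $g\in\Gc_{L,\alpha}$ with $\|q-g\|_{L^1([0,1])}\le8/m$. If $m<2$, the identity on $[0,1]$ will do, by Lemma \ref{lem:slopes}. So assume $m\ge2$, which implies $m\le B/10^4$.

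\textbf{Step 1: a polygon with few extreme slopes.} Complete the graph of $q$ by vertical segments to a continuous monotone curve from $(0,0)$ to $(1,1)$, and continue it along the diagonal beyond $(1,1)$. Put $h:=2/m\le1$. Starting from $(0,0)$, move repeatedly to the first point of the curve at which both coordinates have increased by at least $h$. Stop as soon as the first coordinate is at least $1$. The increments $(a_j,b_j)$ satisfy $\min\{a_j,b_j\}=h$. Both coordinates of the last point are at most $1+h\le2$, so $a_j,b_j\le2$ and $\sum_j(a_j+b_j)\le4$.

Let $g$ be the linear interpolant of these points, restricted to $[0,1]$. On the $j$-th piece, the graphs of $g$ and $q$ lie in a common rectangle of area $a_jb_j$. Hence
$$\|q-g\|_{L^1([0,1])}\le h\sum_j\max\{a_j,b_j\}\le8/m .$$
The slopes $s_j=b_j/a_j$ and the numbers $\ell_j:=\max\{s_j,1/s_j\}=\max\{a_j,b_j\}/h$ satisfy
\begin{equation}\label{eq:polygon}
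\ell_j\le m,\qquad\sum_j\ell_j\le2m .
\end{equation}

\textbf{Step 2: factoring the slope.} Let $k\ge1$ be an integer, and now put $R:=m^{1/(2^k-1)}$. We construct profiles $\tau_1,\dots,\tau_k$ with
\begin{equation}\label{eq:factor}
\tau_1\cdots\tau_k=mg',\qquad\sum_i\cost(\tau_i)\le5Rm,\qquad\text{and}\quad\max_i\tau_i\le Rm^{2/3}\ \text{ if }k\ge2 .
\end{equation}
Define the resting values $r_i:=R^{2^{i-1}}$. They satisfy $r_i=Rr_1\cdots r_{i-1}$ and $r_1\cdots r_k=m$. On a piece with slope $s$ and $\ell=\max\{s,1/s\}$, each $\tau_i$ equals $r_i$, with the following exceptions.
\begin{itemize}
\item If $s<1$, let $i$ be the smallest index with $r_1\cdots r_i\ge\ell$, which exists by \eqref{eq:polygon}. Set $\tau_1=\dots=\tau_{i-1}=1$ and $\tau_i=r_1\cdots r_i/\ell\in[1,r_i)$. Here $\sum_{t<i}(r_t-1)\le r_1\cdots r_{i-1}<\ell$ and $r_i<R\ell$.
\item If $1\le s\le R$, set $\tau_1=Rs$.
\item If $s>R$, which forces $k\ge2$, set $\tau_1=\tau_2=R^{3/2}s^{1/2}$. This value lies between $R^2$ and $Rs$.
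\end{itemize}
In each case $\prod_i\tau_i=ms$ and $\sum_i|\tau_i-r_i|\le2R\ell$. An upward jump of $\tau_i$ from $u$ to $u'$ is at most $(r_i-u)_++(u'-r_i)_+$. So $\cost(\tau_i)$ is at most $r_i-1$ plus the sum of $|\tau_i-r_i|$ over all pieces. By \eqref{eq:polygon}, the total cost is at most $m+4Rm\le5Rm$. Finally, $r_k=(Rm)^{1/2}$, so all values are at most $R^{3/2}m^{1/2}$. If $k\ge2$, then $R\le m^{1/3}$, and this is at most $Rm^{2/3}$. This proves \eqref{eq:factor}.

\textbf{Step 3: sharing the cost among the layers.} By Lemma \ref{lem:slopes}, it remains to write $mg'$ as a product of $L$ profiles of cost at most $K$.

If $L=1$, take $k=1$. Then $\cost(\tau_1)\le5m^2=5K/10^4$.

If $2\le L\le m^{1/6}$, take $k=L$, so that $Rm=m^{1/\gamma}=LK/10^4$. Apply Lemma \ref{lem:balance} with $V=5Rm$ and $H=Rm^{2/3}\le Rm/L^2$. Each new profile has cost at most $11Rm/L\le K$.

If $L\ge2$ and $L>m^{1/6}$, take $k=\lfloor L/2\rfloor$. Then $R\le(2k+1)^{6/(2^k-1)}\le3^6$, so the total cost is at most $5\cdot3^6LK/10^4\le LK/2$. Replace $\tau_i$ by $p_i:=\lfloor\cost(\tau_i)/K\rfloor+1$ copies of $\tau_i^{1/p_i}$. The map $x\mapsto x^{1/p}$ is increasing and $(1/p)$-Lipschitz on $[1,\infty)$, so each copy has cost at most $K$. There are at most $k+L/2\le L$ copies in total, and we add constant profiles equal to $1$ if necessary.
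\end{proof}

\subsection{Proof of Theorem \ref{thm:uap}}\label{proof:uap}

\begin{proof}
Since $\gamma\ge1/2$, Theorem \ref{thm:rate} gives $\Ec(L_n,\alpha_n)\to0$. Write $\mu_{k,x}:=\mu(dx_k\mid x_{\PA{k}}=x)$, and generate $X\sim\mu$ by letting $X_k$ be the $U_k$-quantile of $\mu_{k,X_{\PA{k}}}$. By induction on $k$, we construct flows $Y^n$, driven by the same noise $U$, with $\Eb|X_k-Y^n_k|\to0$. This suffices because $(X,Y^n)$ is $G$-bicausal.

Suppose that the coordinates before $k$ have been constructed, and let $\eta>0$. There is a $W_1$-continuous kernel $x\mapsto\lambda_x$ from $\Rb^{|\PA{k}|}$ into some compact interval $I$ with $\Eb W_1(\mu_{k,X_{\PA{k}}},\lambda_{X_{\PA{k}}})\le\eta$. To obtain it, truncate the integrable variable $X_k$, round the resulting kernel to a finite net of $\Pc(I)$, and interpolate with a partition of unity as in Lemma \ref{lem:realize}. Applying that lemma to $Z=Y^n_{\PA{k}}$ gives
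$$\inf\Eb|X_k-Y^n_k|\le\eta+\Eb W_1\big(\lambda_{X_{\PA{k}}},\lambda_{Y^n_{\PA{k}}}\big)+|I|\,\Ec(L_n,\alpha_n),$$
where the infimum is over the hypernetworks at vertex $k$. The middle term tends to zero by the induction hypothesis and bounded convergence. Since $\eta$ is arbitrary, the infimum tends to zero, and we choose hypernetworks that attain it up to $1/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:graph}}\label{proof:graph}

We abbreviate $\Ec:=\Ec(L,\alpha)$.

\begin{proof}[Proof of (i)]
Let $\mu=\lambda^{\otimes d}$. Under any $G$-bicausal coupling with a flow, the law of $(X_k,Y_k)$ given $\Fc_{k-1}$ couples $\lambda$ with an element of $\Mc_{L,\alpha}$. Hence
$$\Eb\|X-Y\|\ge d^{-1/2}\sum_k\Eb|X_k-Y_k|\ge\sqrt d\inf_{\nu\in\Mc_{L,\alpha}}W_1(\lambda,\nu).$$
The infimum is a $1$-Lipschitz function of $\lambda$, and laws with a density in $C_c^\infty((0,1))$ are dense in $(\Pc([0,1]),W_1)$. Taking the supremum over them gives the lower bound.

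For the upper bound, generate $X\sim\mu$ from $U$ as in Appendix \ref{proof:uap}, and suppose that $Y_1,\dots,Y_{k-1}$ have been constructed from the same noise. The set $\PA{k}$ contains the parents of each of its elements. Inverting the flow at these vertices therefore recovers $U_{\PA{k}}$ from $Y_{\PA{k}}$, and $U_{\PA{k}}$ determines $X_{\PA{k}}$. So $X_{\PA{k}}=\psi(Y_{\PA{k}})$ for a measurable map $\psi$. Lemma \ref{lem:realize} with $\lambda_z=\mu_{k,\psi(z)}$ gives $\Eb|X_k-Y_k|\le\Ec+\eta$. Sum over $k$ and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Choose a vertex $i$ that has a parent $k$ with $\PA{k}\not\subseteq\PA{i}$, and let $k$ be the largest such parent. Fix $j\in\PA{k}\setminus\PA{i}$ and put $A:=\PA{i}\cap[k-1]$. Let $s:=\lceil C_0dB^2\rceil$, for an absolute constant $C_0\ge2$ to be chosen below.

\textbf{The target.} Let $M:=\lceil16\log_2s\rceil\ge8$. By the Varshamov--Gilbert bound \citep[Lemma 2.9]{Tsybakov}, there are at least $2^{M/8}\ge s^2$ words in $\{0,1\}^M$ with pairwise Hamming distances at least $M/8$. To a word $b$ associate the law that places mass $1/M$ at each point $(t-1+b_t)/M$, $t\in[M]$. These points are nondecreasing in $t$, so the $W_1$-distance between two such laws is the Hamming distance divided by $M^2$. We obtain laws $\lambda_a$ on $[0,1]$, indexed by $a\in[s]^2$, with pairwise distances at least $2\varepsilon$, where $\varepsilon:=1/(16M)$.

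Let $S=(S_1,\dots,S_s)\in[s]^s$, $T\in[s]$ and $\xi\in\{0,1\}$ be independent and uniform, and put $a^*:=(T,S_T)$. Let $X_j\in[0,1]$ be an injective function of $S$. Let $X_k$ be an injective function of $(a^*,\xi)$ that lies in $[0,1/8]$ if $\xi=0$ and in $[7/8,1]$ if $\xi=1$. Draw $X_i$ from $\lambda_{a^*}$, and let all other coordinates be independent fair bits. This defines $\mu\in\Pc_G([0,1]^d)$, and every vertex of $A\cup\{k\}$ is split. Fix a $G$-bicausal coupling $(X,Y)$ of $\mu$ with a flow $\nu$, and put $\delta:=\Eb\|X-Y\|$. We regard $S$ and $a^*$ as functions of $X_j$ and $X_k$.

\textbf{Reduction to decoding.} By the choice of $k$, every parent $l>k$ of $i$ satisfies $\PA{l}\subseteq\PA{i}$. Conditioning successively at $i$ and at these parents shows that the law of $Y_i$ given $\Fc_k$ is $Q(Y_A,Y_k)$, for a Markov kernel $Q$ determined by $\nu$. The law of $X_i$ given $\Fc_k$ is $\lambda_{a^*}$. Let $\hat a(z,y)$ be the first index $a$ that minimizes $W_1(\lambda_a,Q(z,y))$. Then
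\begin{equation}\label{eq:decode}
\delta\ge\Eb W_1\big(\lambda_{a^*},Q(Y_A,Y_k)\big)\ge\varepsilon\,\Pb\big(\hat a(Y_A,Y_k)\ne a^*\big).
\end{equation}
For a finite measure $\beta$ on $\Rb$, define
$$\Phi_{S,z}(\beta):=\sum_{t=1}^s\min\Big\{\frac1s,\ \beta\big(\{y:\hat a(z,y)=(t,S_t)\}\big)\Big\}.$$
This functional is monotone and subadditive in $\beta$, and it is at most the mass of $\beta$. Given $\Fc_{k-1}$, the index $a^*$ is uniform on $\{(t,S_t):t\in[s]\}$. So if $\beta$ is the restriction of $\nu(\cdot\mid Y_{\PA{k}})$ to $[-1,2]$, then
\begin{equation}\label{eq:overlap}
\Pb\big(\hat a(Y_A,Y_k)=a^*,\ Y_k\in[-1,2]\ \big|\ \Fc_{k-1}\big)\le\Phi_{S,Y_A}(\beta).
\end{equation}

\textbf{Reduction to intervals.} Put $\zeta:=1/\lceil24BD\rceil$. Let $\Ic$ be the family of nondegenerate closed subintervals of $[-1,2]$ with endpoints in $\zeta\mathbb Z$. It has at most $9/\zeta^2$ members. Let $\beta$ be the restriction to $[-1,2]$ of any spread law, with density $f$. By \eqref{eq:density}, the support of $\beta$ can be cut into at most $2B+1\le3B$ intervals, on each of which $\log f$ varies by at most $1$. Those shorter than $\zeta$ carry total mass at most $3BD\zeta\le1/8$. On any other such interval $I$ we have $f\le e/|I|$, and $I$ is contained in some $I'\in\Ic$ with $|I'|\le3|I|$. So the restriction of $\beta$ to $I$ is at most $9\,\Uc(I')$. It follows that
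$$\Phi_{S,z}(\beta)\le\frac18+27B\max_{I\in\Ic}\Phi_{S,z}(\Uc(I)).$$
Call $(S,z)$ \emph{exceptional} if the maximum exceeds $1/(216B)$. If $(S,z)$ is not exceptional, then $\Phi_{S,z}(\beta)\le1/4$ for all such $\beta$ simultaneously.

\textbf{Exceptional pairs are rare.} Fix $z$ and $I\in\Ic$, and let $p$ be the law of $\hat a(z,\cdot)$ under $\Uc(I)$. Then $s\Phi_{S,z}(\Uc(I))$ is the sum of the independent variables $\min\{1,s\,p(t,S_t)\}\in[0,1]$. Their expectations add up to at most $\sum_ap(a)=1$. Since $e^v\le1+(e-1)v$ on $[0,1]$, we get $\Eb\exp(s\Phi_{S,z}(\Uc(I)))\le e^{e-1}<6$. Markov's inequality, a union bound over $\Ic$ and Lemma \ref{lem:information}(ii), which applies because $j\notin A$, give
$$\Pb\Big(\{(S,Y_A)\text{ is exceptional}\}\cap\bigcap_{l\in A}\Omega_l\Big)\le(3D)^d\,\frac{54}{\zeta^2}\exp\Big(-\frac s{216B}\Big).$$
Both $\log(3D)$ and $\log(54/\zeta^2)$ are bounded by absolute multiples of $B$. So the right-hand side is at most $1/4$ if $C_0$ is large enough.

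Combining this with \eqref{eq:overlap} and Lemma \ref{lem:information}(i), we obtain
$$\Pb\big(\hat a(Y_A,Y_k)=a^*\big)\le9d\delta+\tfrac14+\tfrac14 .$$
Either $\delta>1/(36d)$, or \eqref{eq:decode} gives $\delta\ge\varepsilon/4=1/(64M)$. Since $M$ is at most an absolute multiple of $\log(2dL/\alpha)$, the claim follows.
\end{proof}

\begin{proof}[Proof of (iii)]
We store the mechanism of $X_3$ in the low-order digits of the second coordinate. Encoding information by small perturbations is a familiar device in adapted transport; see, for example, \citet{BBP}.

Let $M\ge1$ be an integer and $N:=4^M$. Consider the quantile functions that are constant on each of $M$ equal cells and take values in $\{0,1/M,\dots,1\}$. There are $\binom{2M}{M}\le N$ of them, and their laws form a $(2/M)$-net of $(\Pc([0,1]),W_1)$. List these laws, with repetitions, as $\lambda_0,\dots,\lambda_{N-1}$. For $x\in[0,1]$, let $a(x)$ be the first index with $W_1(\lambda_{a(x)},\mu_{3,x})\le2/M$, and put
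$$\varphi(x):=\frac{\min\{\lfloor Mx\rfloor,M-1\}}M+\frac{a(x)}{MN}\in[0,1].$$
Then $|\varphi(x)-x|\le1/M$. For $y\in\Rb$, let $\hat a(y)$ be the integer nearest to $MNy$, reduced modulo $N$. Then $\hat a(y)=a(x)$ whenever $|y-\varphi(x)|<1/(2MN)$.

Generate $X_1$ and $X_3$ from $U_1$ and $U_3$ by their conditional quantile functions. At vertex $2$, first generate $\varphi(X_2)$ as the $U_2$-quantile of its law given $X_1$. Then draw $X_2$ given $(X_1,\varphi(X_2))$, using an additional independent noise. We apply Lemma \ref{lem:realize} three times with $\eta=\Ec$, which is positive by Theorem \ref{thm:rate}.
\begin{itemize}
\item At vertex $1$ we obtain $\Eb|X_1-Y_1|\le2\Ec$.
\item Since $Y_1$ determines $U_1$, and hence $X_1$, at vertex $2$ we obtain $\Eb|\varphi(X_2)-Y_2|\le2\Ec$. Therefore $\Eb|X_2-Y_2|\le1/M+2\Ec$ and $\Pb(\hat a(Y_2)\ne a(X_2))\le4MN\Ec$.
\item At vertex $3$ we use the kernel $y\mapsto\lambda_{\hat a(y)}$ and obtain $\Eb|X_3-Y_3|\le2/M+4MN\Ec+2\Ec$.
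\end{itemize}
The coupling is $G$-bicausal, so $\Ec_G(L,\alpha)\le3/M+(6+4M4^M)\Ec$. Take $M:=\lceil\frac18\log_2(2B)\rceil$, so that $4^M\le4(2B)^{1/4}$. Since $\Ec\le8\cdot10^4B^{-1/2}$ by Theorem \ref{thm:rate}, the bound is at most an absolute multiple of $1/\log(2B)$.
\end{proof}

\end{document}
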